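# Proactive Exploration for Streaming Recommendation: Near-Tight Minimax Regret of Batched Bandits with Per-Item Linear Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A streaming recommender is retrained once per batch of users, and it often keeps a separate linear model for each item. We ask how much reward is lost by waiting for the end of a batch. We study the batched bandit of Zhang et al. (SIGIR 2021) with $M$ items and an arbitrary sequence of $d$-dimensional contexts fixed in advance. Contexts and item parameters have norm at most one, and delayed conversions are corrected by exact importance weights bounded by $w$. For every batch size $B$, every horizon $T=NB$, and $2\le M\le e^{d/40}$, we determine the minimax regret against the optimal policy up to a factor $O(\ln^3(MT))$. When $M\ge d$, $B\ge wd^{3/2}$ and $N\ge Md$, it is of order
$$\sqrt{wMdT}+dB+w^{1/3}Md\,B^{2/3}.$$
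The last term is the price of trying items on users for whom they are known to be poor, in order to be ready for later batches. The upper bound is attained by an efficient algorithm, PERM (Proactive Exploration with Reward Modification), whose policy is frozen within each batch. We also give instances on which batched Thompson sampling with the correct prior has regret $\Omega(T/\sqrt{\ln T})$, while PERM has regret $\widetilde O(T^{3/4})$.

**CCS CONCEPTS:** Information systems → Recommender systems; Theory of computation → Online learning theory.

**KEYWORDS:** batched bandit; delayed feedback; minimax regret; proactive exploration

## 1 INTRODUCTION

A deployed recommender serves many users with one model, collects their feedback, and only then retrains. Zhang et al. [22] formulated this loop as a batched bandit and proposed the algorithm CBDF for it. CBDF re-weights the conversions that arrive in time, fits one ridge regression per item, and recommends by upper confidence bounds. Its regret analysis is then used to choose the batch size.

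The batch size matters most when the audience changes. Consider coupon recommendation. A travel coupon may be a poor choice for months, until a holiday fills an entire batch with users to whom it might appeal. Their feedback comes too late to help them. To serve that batch well, the system must have tested the coupon earlier, on users for whom it knew a better choice.

Existing guarantees do not say whether such tests are worth their cost. General analyses of batched linear bandits pay one batch of regret per unknown parameter [6, 10]. For $M$ items, dimension $d$ and batch size $B$, this amounts to $MdB$. The bound stated in [22] has a batch term of order $\sqrt M\,dB$. The lower bound of [10] has a batch term of order $\sqrt d\,B$, with no dependence on $M$.

In this paper we close this gap up to logarithmic factors. We assume exact and bounded importance weights, as the regret analysis of [22] does, and a context sequence fixed in advance. Our results are as follows.

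- For $M\le e^{d/40}$, we give matching upper and lower bounds in the horizon, the batch size, the number of items, the dimension and the largest weight (Theorems 5.1 and 5.2). For large batches, the part of the batching cost that is proportional to $M$ grows as $B^{2/3}$.
- Testing items that are known to be poor is necessary. On some instances, a learner that never does so has nearly linear regret, although $\widetilde O(T^{3/4})$ is achievable (Theorem 5.3).
- For $M\le e^{d/40}$, a learner that retrains at most $Md/48$ times has worst-case regret $\Omega(T^{2/3})$, even if it chooses the retraining times adaptively (Theorem 5.4).

## 2 RELATED WORK

**Learning with Delayed Feedback.** Chapelle [7] modeled conversion delays by a survival distribution, and Yasui et al. [20] corrected missing conversions by importance weighting. Vernade et al. [18] studied bandits with delayed conversions and a known delay law. For linear bandits, Howson et al. [11] obtained an additive delay cost that grows with the dimension. Schlisselberg et al. [17] removed this dependence for a fixed action set and loss-independent delays. An additive cost is also known for i.i.d. contexts [9].

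**Batched Contextual Bandits.** The per-item, or disjoint, linear model is that of LinUCB [14]. For one shared parameter, arbitrary contexts and $N$ batches, Han et al. [10] proved the bounds $\widetilde O(\sqrt{dT}+dB)$ and $\Omega(\sqrt{dT}+B\sqrt{\min\{N,d\}})$. Chan et al. [6] extended the batch term to classes of bounded eluder dimension. With adaptive retraining times, logarithmically many updates per parameter suffice for square-root regret [1, 15]. With i.i.d. contexts, far fewer batches suffice [15, 23]. Yu and Oh [21] distinguish frozen policies from policies that react to the contexts within a batch. Our upper bound uses frozen policies, and our lower bounds allow both kinds.

**Exploration of Inferior Actions.** Optimism and Thompson sampling can fail when inferior actions are informative [13, 16]. Costly information produces the exponent $2/3$ in partial monitoring [5] and in forced exploration [12]. We show that batching alone creates this trade-off in the per-item linear model. Our algorithm borrows the layered data splitting of [3, 8] and the usual determinant potential [1]. Our first lower-bound construction adapts arguments of [4, 10]. The dimension-free exponent $3/4$ goes back to [2].

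## 3 BATCHED BANDIT FOR RECOMMENDATION

### 3.1 Problem Formulation

We use the following form of the model of [22].

**Episodes.** There are $N$ episodes of $B$ steps each, and $T=NB\ge2$.

**Contexts.** The contexts $S_1,\dots,S_T\in\mathbb R^d$ satisfy $\|S_t\|_2\le1$. They are arbitrary, fixed before the interaction, and revealed one at a time.

**Actions.** The action space $\mathcal A$ contains $M\ge2$ items. Item $A$ has an unknown parameter $\theta_A^*$ with $\|\theta_A^*\|_2\le1$. Its expected true reward at step $t$ is $\langle\theta_A^*,S_t\rangle\in[0,1]$.

**Modified rewards.** Playing $A_t$ yields $R_t\in[0,w]$ with mean $\langle\theta^*_{A_t},S_t\rangle$, where $w\ge1$. Given the past, the law of $R_t$ depends only on $(t,A_t)$. This covers the reward $R_t=\lambda C_t+(1-\lambda)w_tY_t$ of [22]. There $C_t$ is the click, $Y_t$ is the conversion observed in time, and $w_t\le w$ is the exact importance weight.

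**Learner.** The learner knows $N,B,M,d,w$. It sees $R_t$ at the end of the episode containing $t$, and it may randomize. Its policy is *frozen* if, throughout each episode, it draws actions from a fixed distribution given the current context.

**Regret.** We compare with the optimal policy:
$$\mathcal R=\sum_{t=1}^T\Big(\max_{A\in\mathcal A}\langle\theta_A^*,S_t\rangle-\langle\theta_{A_t}^*,S_t\rangle\Big).\tag{1}$$
The minimax regret is the infimum over learners of the supremum of $\mathbb E[\mathcal R]$ over instances.

**Table 1: A summary of notations.**

| Symbol | Explanation |
|---|---|
| $M,\ d$ | Number of items, context dimension |
| $N,\ B,\ T$ | Number of episodes, batch size, horizon |
| $w$ | Bound on the modified rewards |
| $n_1,\ n_2$ | $\min\{N,d\}$ and $\min\{N,Md\}$ |
| $\Vert S\Vert_Q$ | $\sqrt{S^\top QS}$ |
| $[k]$ | $\{1,\dots,k\}$ |

### 3.2 Problem Analysis

There are $Md$ unknown coordinates. Suppose that each becomes relevant in just one episode, where its sign decides between two items whose rewards differ by $\varepsilon$. A learner that waits for this episode loses about $\varepsilon B$. A learner that measures the coordinate beforehand needs about $w/\varepsilon^2$ samples. Each sample has constant cost, because the item is inferior at that time.

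The two costs balance at $\varepsilon=(w/B)^{1/3}$. This suggests a total loss of $w^{1/3}MdB^{2/3}$. It also suggests exploring all items at coarse accuracy, and only plausible items at fine accuracy. The next section follows this plan.

## 4 PROACTIVE EXPLORATION WITH REWARD MODIFICATION

### 4.1 Algorithm Overview

PERM has $L=\lceil\log_2T\rceil$ layers, and layer $\ell$ works at accuracy $\varepsilon_\ell=2^{-\ell}$. Let $\iota=\ln(4MLT^2)$. Let $H=B$ if $T\ge wd^2$, and $H=\max\{B,\sqrt{wT}\}$ otherwise. Define the cost of waiting at accuracy $\varepsilon$ by
$$c(\varepsilon)=\min\{T\varepsilon,\ HMd\,\varepsilon,\ HM/\varepsilon\}.\tag{2}$$
Layer $\ell$ is *broad* if $wMd/\varepsilon_\ell^2\le c(\varepsilon_\ell)$, and *narrow* otherwise. A broad layer explores all items. A narrow layer explores only the items that have survived the earlier layers.

An item selected for exploration at layer $\ell$ is played with probability $1/k_\ell$, where
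$$k_\ell=\Big\lceil\frac{\varepsilon_\ell^2H}{w\iota}\Big\rceil\ \ \text{(narrow)},\qquad k_\ell=\max\Big\{M,\Big\lceil\frac{\varepsilon_\ell^2H}{w\iota}\Big\rceil\Big\}\ \ \text{(broad)}.\tag{3}$$
Each layer uses two regularization levels:
$$r_\ell=k_\ell w\iota,\qquad \rho_\ell=r_\ell/\varepsilon_\ell^2\ \ge H\ge B.\tag{4}$$

**Algorithm 1: Proactive Exploration with Reward Modification (PERM)**

1. Set $\Phi_{\ell,A}=0\in\mathbb R^{d\times d}$ and $b_{\ell,A}=0\in\mathbb R^d$ for all $\ell,A$.
2. In each episode:
   - *Batch policy updating.* Compute the quantities in Eq. (6) and Eq. (7), and freeze them.
   - *Online recommendation.* Serve $B$ users by Algorithm 2.
   - *Reward modification.* Update $\Phi_{\ell,A}$ and $b_{\ell,A}$ by Eq. (5).

### 4.2 Reward Modification and Model Training

When Algorithm 2 selects item $A$ for exploration at layer $\ell$ in step $t$, we say that $t$ is *enrolled* for $(\ell,A)$. An enrolled step enters the regression whether or not the item is actually played. Its reward is therefore re-weighted a second time. Put $\widetilde R_{t,\ell,A}=k_\ell R_t$ if layer $\ell$ plays $A$ at step $t$, and $\widetilde R_{t,\ell,A}=0$ otherwise. At the end of the episode, each enrolled step contributes
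$$\Phi_{\ell,A}\leftarrow\Phi_{\ell,A}+S_tS_t^\top,\qquad b_{\ell,A}\leftarrow b_{\ell,A}+\widetilde R_{t,\ell,A}S_t.\tag{5}$$
From these statistics we form two ridge estimates,
$$\widehat\theta_{\ell,A}=(r_\ell I+\Phi_{\ell,A})^{-1}b_{\ell,A},\qquad \widetilde\theta_{\ell,A}=(\rho_\ell I+\Phi_{\ell,A})^{-1}b_{\ell,A},\tag{6}$$
and two normalized matrices,
$$U_{\ell,A}=I+\Phi_{\ell,A}/r_\ell,\qquad W_{\ell,A}=I+\Phi_{\ell,A}/\rho_\ell.\tag{7}$$
Item $A$ is *unresolved* at context $S$ and layer $\ell$ if $\|S\|_{U_{\ell,A}^{-1}}>\varepsilon_\ell$. We use $\widehat\theta$ for resolved items and the more strongly regularized $\widetilde\theta$ for unresolved ones.

### 4.3 Online Recommendation

**Algorithm 2: Recommendation at context $S_t$**

1. Set $\mathcal A_1=\mathcal A$.
2. For $\ell=1,\dots,L$:
   - The pool is $\mathcal A$ if the layer is broad, and $\mathcal A_\ell$ if it is narrow.
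   - Let $J$ list the unresolved items of the pool in a fixed order, keeping at most the first $k_\ell$. Enroll $t$ for $(\ell,A)$ for every $A\in J$.
   - Draw $u$ uniformly from $[k_\ell]$. If $u\le|J|$, play the $u$-th item of $J$ and **stop**.
   - Otherwise, for $A\in\mathcal A_\ell$, set $y_A=\langle\widetilde\theta_{\ell,A},S_t\rangle$ if $A\in J$, and $y_A=\langle\widehat\theta_{\ell,A},S_t\rangle$ if not.
   - Set $\mathcal A_{\ell+1}=\{A\in\mathcal A_\ell:\ y_A\ge\max_{A'\in\mathcal A_\ell}y_{A'}-8\varepsilon_\ell\}$.
3. Play the first item of $\mathcal A_{L+1}$.

This is a frozen policy, and each recommendation takes $O(LMd^2)$ time.

**THEOREM 4.1 (ACCURACY OF REWARD ESTIMATION).** *At step $t$, let the estimates and matrices be those frozen for its episode. With probability at least $1-1/T$, for all $t,\ell,A$,*
$$|\langle\widehat\theta_{\ell,A}-\theta_A^*,S_t\rangle|\le4\|S_t\|_{U_{\ell,A}^{-1}},\qquad |\langle\widetilde\theta_{\ell,A}-\theta_A^*,S_t\rangle|\le3\varepsilon_\ell+|S_t^\top W_{\ell,A}^{-1}\theta_A^*|.\tag{8}$$
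*Moreover, the set $\mathcal E_{\ell,A}$ of all steps enrolled for $(\ell,A)$ always satisfies*
$$|\mathcal E_{\ell,A}|\le2\rho_\ell d\iota,\qquad \sum_{t\in\mathcal E_{\ell,A}}\big(S_t^\top W_{\ell,A}^{-1}\theta_A^*\big)^2\le2\rho_\ell.\tag{9}$$

The proof is in Appendix A.1. The second bound in Eq. (9) has no factor $d$. It limits how often a prediction for an unresolved item can be badly wrong, although no narrow confidence interval is available for that item.

## 5 DISCUSSIONS

**Regret analysis.** Recall that $n_1=\min\{N,d\}$ and $n_2=\min\{N,Md\}$. Define
$$\begin{aligned}
\Psi_1&=\min\big\{T,\ \sqrt{wMdT},\ w^{1/4}M^{1/2}T^{3/4}\big\},\\
\Psi_2&=\min\big\{Bn_1,\ B\sqrt{Mn_1}\big\},\\
\Psi_3&=\min\big\{Bn_2,\ B\sqrt{Mn_2},\ (wMd)^{1/3}(Bn_2)^{2/3}\big\}.
\end{aligned}\tag{10}$$
The term $\Psi_1$ is the cost of noise, and $\Psi_2$ is the cost of meeting new context directions. The term $\Psi_3$ is the cost of items that become competitive only later.

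**THEOREM 5.1 (REGRET BOUND OF PERM).** *On every instance of Section 3.1, PERM satisfies*
$$\mathbb E[\mathcal R]\le C\ln^3(MT)\,(\Psi_1+\Psi_2+\Psi_3),$$
*where $C$ is a universal constant.*

**THEOREM 5.2 (MATCHING LOWER BOUND).** *Let $2\le M\le e^{d/40}$. For all $N,B,w$ and every learner, frozen or not, some instance of Section 3.1 has*
$$\mathbb E[\mathcal R]\ge c_0\,(\Psi_1+\Psi_2+\Psi_3),$$
*where $c_0>0$ is a universal constant.*

For large $d$, the condition on $M$ covers the range $M=O(\mathrm{poly}(d))$ assumed in [10, 22].

**REMARK 1 (BATCH SIZE).** Suppose that $M\le e^{d/40}$, $T\ge wMd^2$ and $N\ge Md$. Up to logarithmic factors, the minimax regret is then
$$\sqrt{wMdT}+\min\{d,\sqrt{Md}\}\,B+M\min\{\sqrt d\,B,\ w^{1/3}dB^{2/3}\}.\tag{11}$$
For $M\ge d$ and $B\ge wd^{3/2}$, this is the rate in the abstract. Its last term dominates when, in addition, $B\le wM^3$ and $N\le Md(B/w)^{1/3}$.

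Comparing the terms of Eq. (11) gives the critical batch size
$$B^*=\min\Big\{\sqrt{wT\max\{1,M/d\}},\ \ \max\big\{\sqrt{wT/M},\ w^{1/4}(T/(Md))^{3/4}\big\}\Big\}.$$
If $B\le B^*$, batching costs at most a logarithmic factor. If $B>B^*$, Eq. (11) is at least $(B/B^*)^{2/3}$ times its first term.

The choice in [22] is of order $\sqrt{T/d}$. For long horizons, $B^*$ is larger by the factor $\sqrt{w\max\{d,M\}}$. For $w=1$, $M>d$ and $T<M^3d$, it is smaller.

**REMARK 2 (FIXED DELAY).** The same minimax rate holds if there are no episodes and each reward arrives exactly $B$ steps late. Such a learner sees no more than an episodic learner, so Theorem 5.2 applies. For the upper bound, run separate copies of PERM on the odd and even blocks of $B$ steps, following the interleaving idea of [19].

**Necessity of proactive exploration.** Fix a prior on the parameters. Call a learner *reactive* if every action it plays is optimal at the current context for some parameter in the support of the prior. Batched Thompson sampling with that prior is reactive, even if it draws a fresh sample at each step. So is any optimistic rule whose confidence set lies in the support.

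**THEOREM 5.3 (FAILURE OF REACTIVE LEARNERS).** *For $M\ge2$, let $w=1$, $d=\lceil40\ln M\rceil$ and $B=M^3$. There exist $N=\Theta(Md)$, a context sequence and a prior under which every reactive learner has Bayesian regret $\Omega(T/\sqrt{\ln T})$. PERM has expected regret $\widetilde O(T^{3/4})$ on every instance of these sizes.*

We next drop the fixed episodes. The learner now sees the accumulated rewards only when it retrains, and it may decide when to do so from everything it has observed.

**THEOREM 5.4 (NUMBER OF RETRAININGS).** *Let $2\le M\le e^{d/40}$, and let $q$ be an integer with $1\le q\le\min\{Md/48,\ T/8\}$. Every learner that retrains at most $q$ times has worst-case expected regret*
$$\Omega\Big(\min\big\{T,\ T\sqrt{M/q},\ (wMd)^{1/3}T^{2/3}\big\}\Big).$$

By comparison, $O(Md\ln T)$ adaptively timed retrainings suffice for square-root regret [1]. The proofs of Theorems 5.1–5.4 are in Appendices A.2–A.4.

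**Comparison with CBDF and batched bandits.** Theorem 5.1 of [22] states a bound of order $\widetilde O(w\sqrt M(\sqrt{dT}+dB))$. Its text speaks of the optimal policy, but its displayed regret takes the maximum over actions outside the sum. Our lower bounds concern Eq. (1) and do not address that weaker comparator. For Eq. (1), no learner can attain the stated order. Indeed, with $w=1$, $M=d^2$, $B=\lceil d^{3/2}\rceil$ and $N=Md$, that order is $\widetilde O(d^{15/4})$, whereas $\Psi_3\ge d^4$.

For $M=2$, $w=1$ and $T\ge d^2$, our upper bound is $\widetilde O(\sqrt{dT}+B\sqrt{\min\{N,d\}})$. In the two-item model, it therefore improves the batch term $dB$ of [10] to the order of the lower bound in that paper.

## 6 CONCLUSION

For $M\le e^{d/40}$, we determined the minimax regret of batched recommendation with per-item linear models, up to logarithmic factors. Under changing contexts, a near-optimal learner must sometimes explore items that it knows to be inferior, and PERM specifies how much. The results are theoretical and worst-case. They assume exact importance weights and contexts that do not react to the learner. We do not treat estimated weights, and we do not claim that our upper bound is tight for $M>e^{d/40}$.

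## A PROOF OF THEOREMS

### A.1 Proof of Theorem 4.1

*Independence.* For every $t$ and $\ell$, draw in advance a uniform $u_{t,\ell}\in[k_\ell]$. For every $A$, also draw a reward $R_{t,\ell,A}$ with the law belonging to $(t,A)$. Take all these variables to be independent, and let $Z_\ell$ collect those with layer index $\ell$. If step $t$ stops at layer $\ell$ and plays $A$, give it the reward $R_{t,\ell,A}$. This does not change the law of the process.

The following objects are functions of $Z_1,\dots,Z_{\ell-1}$: the set of steps reaching layer $\ell$, their sets $\mathcal A_\ell$, and their lists $J$ at layer $\ell$. We check this by induction on $\ell$. The first two objects are determined by the operation of the earlier layers. A list at layer $\ell$ depends additionally on the matrices $\Phi_{\ell,A}$. By Eq. (5), these depend only on the lists of earlier episodes, and not on $Z_\ell$. Induction over episodes completes the check.

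Condition on $Z_1,\dots,Z_{\ell-1}$, fix $A$, and drop the indices $\ell,A$. The set $\mathcal E$ is now fixed. The variables $\widetilde R_i$, $i\in\mathcal E$, are independent, lie in $[0,kw]$, and have means $\langle\theta^*,S_i\rangle\le1$. Their variances are therefore at most $kw$.

*Proof of Eq. (8).* Fix a step with context $S$. Take $s\in\{r,\rho\}$, and put $Q=I+\Phi/s$. Then
$$\langle(sI+\Phi)^{-1}b-\theta^*,S\rangle=-S^\top Q^{-1}\theta^*+\sum_i\alpha_i(\widetilde R_i-\mathbb E\widetilde R_i),\qquad \alpha_i=\frac{S^\top Q^{-1}S_i}{s},$$
where $i$ ranges over the enrolled steps of earlier episodes. Since $Q\succeq I$ and $\Phi\preceq sQ$,
$$|\alpha_i|\le\|S\|_{Q^{-1}}/s,\qquad \sum_i\alpha_i^2\le\|S\|_{Q^{-1}}^2/s.$$

We use Bernstein's inequality. A sum of independent centered variables, each bounded by $a$ in absolute value and with total variance at most $v$, exceeds $\sqrt{2v\iota}+2a\iota/3$ in absolute value with probability at most $2e^{-\iota}$. Since $r=kw\iota$, outside an event of this probability the random sum above has absolute value at most
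$$\Big(\sqrt{2r/s}+\frac{2r}{3s}\Big)\|S\|_{Q^{-1}}\le3\sqrt{r/s}\,\|S\|_{Q^{-1}}.$$
For $s=r$, add $|S^\top Q^{-1}\theta^*|\le\|S\|_{Q^{-1}}$. For $s=\rho$, use $\sqrt{r/\rho}=\varepsilon$ and $\|S\|_{Q^{-1}}\le1$. A union bound gives total failure probability at most $4TMLe^{-\iota}=1/T$.

*Proof of Eq. (9).* Let $U_n,W_n$ be the matrices frozen in episode $n$. Let $m_n\le B\le\rho$ be the number of steps enrolled in that episode. Each such step has $\|S_t\|^2_{U_n^{-1}}>\varepsilon^2$. Since $\det(I+D)\ge1+\operatorname{tr}D$ for $D\succeq0$,
$$\ln\frac{\det U_{n+1}}{\det U_n}\ge\ln\Big(1+\frac{m_n}{\rho}\Big)\ge\frac{m_n}{2\rho}.$$
Summing over $n$ and using $\ln\det U_{N+1}\le d\ln(1+T)\le d\iota$ proves the first bound.

Next, $0\preceq W_{n+1}-W_n\preceq(B/\rho)I\preceq W_n$. Hence the eigenvalues of $W_n^{-1/2}(W_{n+1}-W_n)W_n^{-1/2}$ lie in $[0,1]$. On that interval, $x\le2(1-(1+x)^{-1})$. It follows that
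$$W_n^{-1}(W_{n+1}-W_n)W_n^{-1}\preceq2(W_n^{-1}-W_{n+1}^{-1}).$$
The sum in Eq. (9) therefore satisfies
$$\rho\sum_n\theta^{*\top}W_n^{-1}(W_{n+1}-W_n)W_n^{-1}\theta^*\le2\rho\,\theta^{*\top}W_1^{-1}\theta^*\le2\rho.\qquad\square$$

### A.2 Proof of Theorem 5.1

A step *passes* a layer if it reaches that layer and does not stop there. It *errs* at layer $\ell$ if it passes and $|S_t^\top W_{\ell,A}^{-1}\theta_A^*|>\varepsilon_\ell$ for some $A\in J$.

*Regret of one step.* Suppose that Eq. (8) holds. If a step passes layer $\ell$, then $|J|<k_\ell$, so $J$ contains every unresolved item of the pool. If the step does not err there, then
$$|y_A-\langle\theta_A^*,S_t\rangle|\le4\varepsilon_\ell\quad\text{for all }A\in\mathcal A_\ell.$$
In that case, an optimal item in $\mathcal A_\ell$ remains in $\mathcal A_{\ell+1}$, and every item of $\mathcal A_{\ell+1}$ is within $16\varepsilon_\ell=32\varepsilon_{\ell+1}$ of it.

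A step that stops at a broad layer has regret at most 1. Consider any other step. Let $\ell$ be the first layer at which it errs or stops, with $\ell=L+1$ if there is none. The sets $\mathcal A_j$ are nested, so the item played lies in $\mathcal A_\ell$. Its regret is at most $32\varepsilon_\ell$, which also holds trivially for $\ell=1$.

The steps with $\ell=L+1$ contribute at most 16 in total. Failure of Eq. (8) contributes at most 1 in expectation. It remains to count the stops and errors at a fixed layer, whose index we drop.

*Stops.* Each enrollment leads to a play with probability $1/k$. There are at most $M\min\{2\rho d\iota,T\}$ enrollments. By Eq. (3) and Eq. (4), the expected number of stops is at most
$$\min\Big\{T,\ \frac{2\iota^2wMd}{\varepsilon^2},\ \frac{\iota wMT}{H\varepsilon^2}\Big\}.\tag{12}$$

*Errors.* In a broad layer, all items have the same matrix $\Phi$ and the same enrolled set. Indeed, if the matrices agree at the start of an episode, then at each step either all items are unresolved or none is. In the first case all are enrolled, because $k\ge M$.

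Suppose that some step errs, so that $1\le|J|<k$. Then $k\ge2$ in a narrow layer and $k>M$ in a broad layer. In both cases $k=\lceil x\rceil$ with $x=\varepsilon^2H/(w\iota)>1$. Hence $k\le2x$ and $\rho\le2H$.

By Eq. (9), each item causes at most $4H/\varepsilon^2$ errors and has at most $4\iota Hd$ enrolled steps. Every erring step is enrolled for some item. The number of erring steps is thus at most
$$\min\{T,\,4\iota Hd,\,4HM/\varepsilon^2\}\ \ \text{(broad)},\qquad \min\{T,\,4\iota HMd,\,4HM/\varepsilon^2\}\ \ \text{(narrow)}.\tag{13}$$

*Summation.* Define
$$f_1=\min\Big\{T\varepsilon,\frac{wMd}{\varepsilon},\frac{wMT}{H\varepsilon}\Big\},\quad f_2=\min\Big\{T\varepsilon,Hd\varepsilon,\frac{HM}{\varepsilon}\Big\},\quad f_3=\min\Big\{\frac{wMd}{\varepsilon^2},c(\varepsilon)\Big\}.$$
In a broad layer, $f_3=wMd/\varepsilon^2$, so Eq. (12) and Eq. (13) bound the layer's contribution by $2\iota^2f_3+128\iota f_2$. In a narrow layer, $f_3=c(\varepsilon)$, and the contribution is at most $64\iota^2f_1+128\iota f_3$.

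A minimum is at most any weighted geometric mean of its entries. This gives
$$f_1\le\min\{T,\sqrt{wMdT},T\sqrt{wM/H}\}\le\Psi_1.$$
For the last inequality, note that $\sqrt{wMdT}\le w^{1/4}M^{1/2}T^{3/4}$ when $T\ge wd^2$, and that $H\ge\sqrt{wT}$ otherwise.

If $H=B$, the same principle gives
$$f_2=\min\{Bn_1\varepsilon,BM/\varepsilon\}\le\Psi_2,\qquad f_3=\min\{Bn_2\varepsilon,BM/\varepsilon,wMd/\varepsilon^2\}\le\Psi_3.$$
If $H\ne B$, then $H=\sqrt{wT}$ and $T<wd^2$. Both $f_2$ and $f_3$ are then at most $\min\{T,\sqrt{MHT}\}=\Psi_1$.

Summing over the layers proves the theorem, since $L\iota^2=O(\ln^3(MT))$ and $\Psi_1\ge1$. $\square$

### A.3 Proof of Theorem 5.2

In all hard instances, an action with mean $\mu$ returns $w$ with probability $\mu/w$, and 0 otherwise. This is the modified reward when $\lambda=0$ and each conversion is observed in time with probability $1/w$. For means $\mu,\mu'\in[0.07,0.93]$, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
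$$\mathrm{KL}\le\frac{(\mu-\mu')^2}{w\mu'(1-\mu'/w)}\le\frac{16(\mu-\mu')^2}{w}.\tag{14}$$

We draw each instance at random before the interaction and bound the average regret. We may therefore fix the learner's random seed. Steps left over at the end of a construction have context 0 and regret 0. It suffices to prove the bound for each of $\Psi_1,\Psi_2,\Psi_3$ separately.

**The terms $\Psi_1$ and $\Psi_2$.** Use $n\le d-1$ consecutive phases of $h$ steps each. Let $e_0,\dots,e_n$ be orthonormal. The context throughout phase $j$ is $(e_0+e_j)/\sqrt2$. Fix $\varepsilon\le\frac1{12}\min\{1,\sqrt{M/n}\}$, and write $\theta_A^*=e_0/2+\xi_A$.

Start from $\xi_A=0$. For $j=1,\dots,n$, choose an item uniformly among those with $\|\xi_A\|_2^2\le1/2$, and add $\varepsilon e_j$ to its vector $\xi_A$. All parameters then have squared norm at most $3/4+\varepsilon^2<1$. Since $\sum_A\|\xi_A\|_2^2\le M/144$, fewer than $M/72$ items are ever ineligible. The number $M'$ of eligible items is thus at least $\max\{2,M/2\}$. In phase $j$, the chosen item is better than all others by $\varepsilon/\sqrt2$.

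For $\Psi_2$, take $h=B$, $n=\min\{N,d-1\}$ and the largest allowed $\varepsilon$. Given the earlier choices, the learner's actions in phase $j$ are independent of the item chosen for that phase. The expected regret is at least $nh\varepsilon/(2\sqrt2)=\Omega(\Psi_2)$.

For $\Psi_1$, take
$$n=\min\{d-1,\lceil\sqrt{T/w}\,\rceil\},\qquad h=\lfloor T/n\rfloor,\qquad \varepsilon=\tfrac1{12}\min\{1,\sqrt{M/n},\sqrt{wM/h}\}.$$
Reveal every reward immediately, and condition on the choices before phase $j$. Let $P_A$ be the law of the history through phase $j$ when $A$ is chosen. Let $P_0$ be this law when no item is chosen.

By the chain rule and Eq. (14), the average of $\mathrm{KL}(P_0\|P_A)$ over eligible $A$ is at most $8\varepsilon^2h/(wM')\le1/9$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. The chosen item is therefore played in an expected fraction at most $1/M'+1/4\le3/4$ of the phase. The expected regret is at least
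$$\frac{nh\varepsilon}{4\sqrt2}=\Omega\big(\min\{T,\ T\sqrt{M/n},\ \sqrt{wMnT}\}\big)=\Omega(\Psi_1).$$
The last step uses $n\ge\min\{d/2,\sqrt{T/w}\}$, and the fact that either $n=1$ or $n\le2\sqrt{T/w}$.

**The term $\Psi_3$.** Let $d_1=\lfloor d/2\rfloor$, $d_2=d-1-d_1$ and $G=(M-1)d_2$. Since $d\ge40\ln M$, we have $d_1>16\ln M$, $d_2\ge d/3$ and $G\ge Md/6$.

**LEMMA A.1.** *Let $2\le M\le e^{d/40}$. Divide the first $nh\le T$ steps into $n\le G$ phases of length $h$. Suppose that the learner sees all rewards of completed phases. Suppose also that it may inspect the rewards of the current phase in at most $n/8$ phases, chosen adaptively. Then some instance has*
$$\mathbb E[\mathcal R]=\Omega\big(\min\{nh,\ h\sqrt{Mn},\ (wMd)^{1/3}(nh)^{2/3}\}\big).$$

*Proof.* **Construction.** There are unit vectors $v_1,\dots,v_{M-1}\in\mathbb R^{d_1}$ with $|\langle v_a,v_{a'}\rangle|\le1/2$ for $a\ne a'$. Indeed, by Hoeffding's inequality, independent normalized sign vectors violate this with probability at most $M^2e^{-d_1/8}<1$. Put
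$$\varepsilon=\tfrac18\min\Big\{1,\ \sqrt{M/n},\ \Big(\frac{wMd}{nh}\Big)^{1/3}\Big\},\qquad m=\Big\lfloor\frac Gn\Big\rfloor\ge\frac{G}{2n},\qquad K=\frac{mw}{48\varepsilon^2}.$$

Order the $G$ pairs $(a,j)\in[M-1]\times[d_2]$ lexicographically, and form $n$ disjoint groups of $m$ consecutive pairs. Independently for each group $i$, draw a uniform pair $(a_i,j_i)$ from it and a uniform sign $\sigma_i$. Define $\xi_a\in\mathbb R^{d_2}$ by $\xi_{a_i}[j_i]=\sigma_i\varepsilon$, with all other entries zero. The parameters are
$$\theta_M^*=(1,0,0),\qquad \theta_a^*=(1/2,\ v_a/2,\ \xi_a)\quad(a<M).$$
The context throughout phase $i$ is $(1,v_{a_i},e_{j_i})/\sqrt3$, where $e_j$ is the $j$-th basis vector of $\mathbb R^{d_2}$.

The pairs of one item meet at most $d_2/m+2\le4n/M+2$ groups. Thus $\|\xi_a\|_2^2\le6/64$, and all parameters have norm at most 1.

In phase $i$, item $M$ has mean $1/\sqrt3$, and item $a_i$ has mean $(1+\sigma_i\varepsilon)/\sqrt3$. Every other item has mean between $1/(8\sqrt3)$ and $7/(8\sqrt3)$, so playing it costs at least $1/14$. All these means lie in the range required by Eq. (14).

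**Two costs.** Playing an item $a<M$ in phase $i'$ *probes* the pair $(a,j_{i'})$. Let $X_i$ count the probes of pairs in group $i$ made before phase $i$. Such a probe has $a\ne a_{i'}$, because $(a_{i'},j_{i'})$ belongs to group $i'$. It therefore costs at least $1/14$.

Let $F_i$ be the fraction of steps in phase $i$ that do not play $a_i$ if $\sigma_i=1$, and the fraction that play $a_i$ if $\sigma_i=-1$. Each such step costs at least $\varepsilon/\sqrt3$. Each step probes at most one group, so
$$\mathcal R\ge\max\Big\{\frac1{14}\sum_iX_i,\ \frac{\varepsilon h}{\sqrt3}\sum_iF_i\Big\}\ge\frac1{28}\sum_i(X_i+\varepsilon hF_i).$$
Set $\Lambda_i=1$ if $X_i>K$ or if the learner inspects the current rewards during phase $i$. Otherwise set $\Lambda_i=F_i$. Then
$$\mathcal R\ge\frac{\min\{K,\varepsilon h\}}{28}\Big(\sum_i\Lambda_i-\frac n8\Big).\tag{15}$$

**One of the costs must be paid.** We show that $\mathbb E\Lambda_i\ge1/4$. Condition on the draws of all other groups. This fixes the contexts before phase $i$. Consider the history up to the start of phase $i$, cut off just before the probe that would raise $X_i$ above $K$, if there is one. This stopped history contains at most $K$ probes of group $i$.

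Let $P_{p,\sigma}$ be its law when group $i$ draws the pair $p$ and the sign $\sigma$. Let $P_0$ be its law when all entries of $\xi$ in group $i$ are zero. The reward distributions in these two cases differ only on probes of $p$. By Eq. (14), each such probe contributes divergence at most $6\varepsilon^2/w$. The chain rule gives
$$\frac1{2m}\sum_{p,\sigma}\mathrm{KL}(P_0\|P_{p,\sigma})\le\frac{6\varepsilon^2K}{wm}=\frac18.$$
The average total variation distance is therefore at most $1/4$.

The variable $\Lambda_i\in[0,1]$ is a function of the stopped history and of $(p,\sigma)$. To see this, note first that the stopped history determines whether $X_i>K$. If $X_i\le K$, it is the full history before phase $i$. Together with $p$, it then determines whether the learner inspects rewards during phase $i$, and all actions of that phase if it does not.

For a fixed stopped history and a fixed $p$, the two values of $\Lambda_i$ for $\sigma=\pm1$ sum to at least 1. The average of $\Lambda_i$ under $P_0$ is thus at least $1/2$. Its true expectation is at least $1/2-1/4=1/4$.

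By Eq. (15), $\mathbb E[\mathcal R]\ge n\min\{K,\varepsilon h\}/224$. The choice of $\varepsilon$ gives
$$nK\ge\frac{wMd}{576\,\varepsilon^2}\ge\frac89\,nh\varepsilon.$$
Hence $\mathbb E[\mathcal R]=\Omega(nh\varepsilon)$, which proves the lemma. $\square$

Apply Lemma A.1 with $h=B$ and $n=\min\{N,G\}\ge n_2/6$. This gives $\Omega(\Psi_3)$ and completes the proof of Theorem 5.2. $\square$

### A.4 Proof of Theorems 5.3 and 5.4

*Proof of Theorem 5.3.* Use the construction of Lemma A.1 with $N=n=G$ and $h=B$, but take $\varepsilon=\frac18\min\{1,\sqrt{M/G}\}=\Omega(d^{-1/2})$. The bounds on the norms and means remain valid. Each group is now a single pair. The contexts are thus deterministic, and the prior consists of the independent signs.

In phase $i$, only the items $a_i$ and $M$ can be optimal. A reactive learner therefore never probes group $i$ before phase $i$, and its actions in phase $i$ are independent of $\sigma_i$. Its Bayesian regret is $T\varepsilon/(2\sqrt3)$. Since $T=\Theta(M^4\ln M)$, this is $\Omega(T/\sqrt{\ln T})$.

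On the other hand, $\Psi_1\le\sqrt{MdT}$, $\Psi_2\le dB$ and $\Psi_3\le MdB^{2/3}$ are all $O(M^3\ln M)$. Theorem 5.1 gives the bound $\widetilde O(T^{3/4})$ for PERM. $\square$

*Proof of Theorem 5.4.* Take $n=8q\le Md/6\le G$ and $h=\lfloor T/n\rfloor$, so that $nh\ge T/2$. Give the learner the rewards of completed phases for free. Its own retrainings fall in at most $q=n/8$ phases. Lemma A.1 gives the stated bound. $\square$
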